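\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\rev}{rev}

\title{Block Kronecker Ansatz Spaces by Division with Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fa{\ss}bender and Saltenberger characterized the block Kronecker ansatz spaces of a real matrix polynomial and showed that almost every pencil in them is a strong linearization, whether the polynomial is square or rectangular, regular or singular. We give a short, self-contained proof. Its only tool is division with remainder by a bidiagonal pencil, carried out once from the right and once from the left. The quotients give the characterization, and the remainder gives the linearization property. The characterization and the sufficient condition for strong linearizations hold over any field; the statement on almost every pencil is made over $\mathbb{R}$ and $\mathbb{C}$. For square polynomials the quotients provide coordinates in which all the ansatz spaces are coordinate subspaces, so their intersections can be read off.
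\end{abstract}

\section{Introduction}

A standard way to study a matrix polynomial
\[
P(\lambda)=\sum_{i=0}^k P_i\lambda^i,\qquad P_i\in\F^{m\times n},\quad P_k\neq0,
\]
is to replace it by a strong linearization, a pencil with the same finite and infinite elementary divisors. Two large supplies of such pencils are the ansatz spaces of Mackey, Mackey, Mehl and Mehrmann \cite{MMMM} and the block Kronecker pencils of Dopico, Lawrence, P\'erez and Van Dooren \cite{DLPV}. Both are built from
\[
\Lambda_\kappa=\begin{bmatrix}\lambda^\kappa\\ \vdots\\ \lambda\\ 1\end{bmatrix},\qquad
L_\kappa=\begin{bmatrix}-1&\lambda&&\\ &\ddots&\ddots&\\ &&-1&\lambda\end{bmatrix}\in\F[\lambda]^{\kappa\times(\kappa+1)},\qquad L_\kappa\Lambda_\kappa=0 .
\]
Fa{\ss}bender and Saltenberger \cite{FS} joined the two constructions in the block Kronecker ansatz spaces $\G_{\eta+1}(P)$, $0\le\eta<k$. The same pencils were introduced independently in \cite{BDPSZ}. The main result of \cite{FS} parametrizes $\G_{\eta+1}(P)$ and shows that a generic nonsingularity condition on the parameters yields a strong linearization \cite[Thms.~1--3]{FS}.

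The two halves of this result are proved by different means in \cite{FS}. The parametrization uses a lemma for the off-diagonal blocks and, for the leading block, a dimension count together with an injectivity argument. The linearization property is imported from \cite{DLPV}, where it follows from dual minimal bases, their unimodular embeddings and their reversals, and a reduction to block antitriangular form; see also \cite{RVV}. The simplest proof of this second half that we know is due to Dopico, Marcaida, Quintana and Van Dooren \cite[Secs.~6--7]{DMQV}. They start from the block form of the pencil, locate a unimodular submatrix and compute its Schur complement, and then treat the reversal in the same manner.

We obtain both halves from one identity, equation (\ref{eq:div}) below, which divides an arbitrary matrix polynomial by $L_\kappa\otimes I$. Since the dividend need not be a pencil, the remainder can be divided again from the other side. This handles all four blocks of the ansatz equation at once. It needs no dimension count, no minimal bases and no Schur complement computation, and the proofs invoke no result from the literature.

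The ingredients have precedents. The elimination in Lemma~\ref{lem:div}(b) is the classical one for the Frobenius companion form \cite{GLR}, and its triangular pivot block is also the one used in \cite{DLPV,DMQV}. For pencils, Lemma~\ref{lem:div}(a) is essentially \cite[Lem.~2]{FS} and \cite[Rem.~2.2]{BDPSZ}. Its degree rule is an easy case of the predictable degree property \cite{For}. Splitting a two-sided equation into two one-sided ones is an idea also found in \cite[Sec.~5]{DPV}. Our contribution is to derive the whole theorem from the one division, and to use the uniqueness of the quotients to describe intersections of ansatz spaces.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:main} contains the complete proof of the main result; its Theorems 1--4 correspond to Theorems 1--4 of \cite{FS}. Section~\ref{sec:double} applies the method to the double ansatz spaces of square polynomials, and Section~\ref{sec:concl} concludes.

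\section{Basic Notation}\label{sec:not}

Throughout, $\F$ is a field, and we usually omit the argument $\lambda$. A pencil is a matrix polynomial of degree at most one. We write $A\oplus B=\operatorname{diag}(A,B)$ and $\rev_tA=\lambda^tA(1/\lambda)$ for $t\ge\deg A$. Empty blocks are allowed, and the $0\times0$ matrix has determinant $1$. Block rows and block columns are numbered from $0$.

A square matrix polynomial is regular if its determinant is not the zero polynomial, and unimodular if its determinant is a nonzero constant. We write $A\sim B$ if $A=UBV$ with unimodular $U$ and $V$. A pencil $\cL$ is a \emph{linearization} of $P$ if $\cL\sim I_s\oplus P$ for some $s\geq 0$. It is a \emph{strong linearization} if, in addition, $\rev_1\cL\sim I_s\oplus\rev_kP$, where $k=\deg P$.

For integers $\kappa,q\ge0$ and $r\ge1$, the \emph{pair of type} $(\kappa,r,q)$ consists of
\[
K=\begin{bmatrix}L_\kappa\otimes I_r&0_{\kappa r\times q}\end{bmatrix}
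\qquad\text{and}\qquad
R=(\Lambda_\kappa\otimes I_r)\oplus I_q .
\]
Then $KR=0$ and
\begin{equation}\label{eq:shape}
K=\begin{bmatrix}T&*\end{bmatrix},\qquad R=\begin{bmatrix}*\\ I_{r+q}\end{bmatrix},
\end{equation}
where the $\kappa r\times\kappa r$ matrix $T$ is triangular with diagonal entries $-1$, hence unimodular.

\section{Block Kronecker Ansatz Spaces}\label{sec:main}

Let $P$ be an $m\times n$ matrix polynomial of degree $k=\epsilon+\eta+1$ with $\epsilon,\eta\ge0$. We abbreviate
\[
L=L_\epsilon\otimes I_n,\qquad \Lambda=\Lambda_\epsilon\otimes I_n,\qquad
\wt L=L_\eta\otimes I_m,\qquad \wt\Lambda=\Lambda_\eta\otimes I_m .
\]

\begin{definition}[Block Kronecker Ansatz Space \cite{FS}]
The vector space $\G_{\eta+1}(P)$ consists of the pencils $\cL$ of size $((\eta+1)m+\epsilon n)\times((\epsilon+1)n+\eta m)$ such that, for some $\alpha\in\F$,
\begin{equation}\label{eq:ansatz}
(\wt\Lambda^T\oplus I_{\epsilon n})\,\cL\,(\Lambda\oplus I_{\eta m})=\alpha P\oplus0_{\epsilon n\times\eta m}.
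\end{equation}
\end{definition}

Everything that follows rests on the next lemma.

\begin{lemma}[Division with Remainder]\label{lem:div}
Let $(K,R)$ be the pair of type $(\kappa,r,q)$, and let $A$ be a matrix polynomial with as many columns as $K$.
\begin{enumerate}
\item[(a)] If $AR=0$, then $A=QK$ for a matrix polynomial $Q$. Each nonzero row of $Q$ has degree one less than the corresponding row of $A$.
\item[(b)] In all cases, $\begin{bmatrix}A\\ K\end{bmatrix}\sim I_{\kappa r}\oplus AR$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $T$ is unimodular, we can choose a matrix polynomial $Q$ so that the first $\kappa r$ columns of $A-QK$ vanish. By (\ref{eq:shape}), the remaining columns equal $(A-QK)R=AR$. Thus
\begin{equation}\label{eq:div}
A=QK+\begin{bmatrix}0&AR\end{bmatrix}.
\end{equation}
This gives (a): the coefficient of $\lambda$ in $K$ has full row rank, so multiplication by $K$ raises the degree of a nonzero row by exactly one. For (b), subtract $QK$ from $A$ to reach $\left[\begin{smallmatrix}0&AR\\ T&*\end{smallmatrix}\right]$. Column operations turn $T$ into $I$ and clear the block $*$.
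\end{proof}

Dividing twice solves the homogeneous ansatz equation.

\begin{lemma}[Two-sided Division]\label{lem:two}
Let $(K,R)$ and $(\wt K,\wt R)$ be pairs of any two types. A pencil $N$ satisfies $\wt R^TNR=0$ if and only if
\[
N=ZK+\wt K^TW
\]
with constant matrices $Z$ and $W$. These matrices are unique.
\end{lemma}

\begin{proof}
The ``if'' part follows from $KR=0$ and $\wt K\wt R=0$. Conversely, let $\wt R^T(NR)=0$, and let $(K,R)$ have type $(\kappa,r,q)$. The first $r$ columns of $NR$ have degree at most $\kappa+1$, and the others have degree at most $1$. By the transpose of Lemma~\ref{lem:div}(a), $NR=\wt K^TQ$, where the first $r$ columns of $Q$ have degree at most $\kappa$ and the others are constant. Listing the coefficients of $Q$ in a constant matrix $W$, we have $Q=WR$. Hence the pencil $N-\wt K^TW$ annihilates $R$, and by Lemma~\ref{lem:div}(a) it equals $ZK$ with $Z$ constant.

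For uniqueness, note that $K$ and $\wt K$ have full row rank. So $NR=\wt K^TWR$ determines $WR$, and therefore its list of coefficients $W$. Then $ZK$ determines $Z$.
\end{proof}

\begin{example}
Take both pairs of type $(1,1,0)$ and $N=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Then $N\Lambda_1=-L_1^T$, so $Q=-1$ and $W=[\,0\;\;{-1}\,]$. What is left is $N-L_1^TW=\left[\begin{smallmatrix}0&0\\-1&\lambda\end{smallmatrix}\right]=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]L_1$.
\end{example}

As a particular solution we use, as in \cite{FS}, the $(\eta+1)m\times(\epsilon+1)n$ pencil
\[
\Sigma=\begin{bmatrix}\lambda P_k+P_{k-1}&P_{k-2}&\cdots&P_\eta\\ &&&\vdots\\ &&&P_0\end{bmatrix},
\]
which is zero outside its first block row and last block column. Its block $(i,j)$ enters $\wt\Lambda^T\Sigma\Lambda$ with the factor $\lambda^{k-1-i-j}$, so $\wt\Lambda^T\Sigma\Lambda=P$.

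\begin{theorem}[Characterization of $\G_{\eta+1}(P)$]\label{thm:char}
Let $P$ be an $m\times n$ matrix polynomial of degree $k=\epsilon+\eta+1$. The elements of $\G_{\eta+1}(P)$ are exactly the pencils
\begin{equation}\label{eq:form}
\cL=\left[\begin{array}{c|c}\alpha\Sigma+B_1L+\wt L^TB_2&\wt L^TC_2\\ \hline C_1L&0\end{array}\right]
\end{equation}
with $\alpha\in\F$, $B_1\in\F^{(\eta+1)m\times\epsilon n}$, $B_2\in\F^{\eta m\times(\epsilon+1)n}$, $C_1\in\F^{\epsilon n\times\epsilon n}$ and $C_2\in\F^{\eta m\times\eta m}$. These parameters are unique, and
\[
\dim\G_{\eta+1}(P)=(\epsilon n+\eta m)^2+(\epsilon+\eta)mn+1 .
\]
\end{theorem}

\begin{proof}
Let $(K,R)$ and $(\wt K,\wt R)$ have types $(\epsilon,n,\eta m)$ and $(\eta,m,\epsilon n)$. Equation (\ref{eq:ansatz}) determines $\alpha$ because $P\ne0$, and it says that $\wt R^T(\cL-\alpha\Sigma\oplus0)R=0$. By Lemma~\ref{lem:two}, this is equivalent to
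\[
\cL=(\alpha\Sigma\oplus0)+\begin{bmatrix}B_1\\ C_1\end{bmatrix}K+\wt K^T\begin{bmatrix}B_2&C_2\end{bmatrix}
\]
with unique constant matrices, which is (\ref{eq:form}). The dimension is the number of parameters.
\end{proof}

The same two divisions yield the linearization property if we keep the remainder in place of the quotients.

\begin{theorem}[Linearization Condition for $\G_{\eta+1}(P)$]\label{thm:lin}
Let $P$ be an $m\times n$ matrix polynomial of degree $k=\epsilon+\eta+1$, regular or not. The pencil (\ref{eq:form}) is a strong linearization of $P$ whenever
\begin{equation}\label{eq:cond}
\alpha\det C_1\det C_2\ne0 .
\end{equation}
\end{theorem}

\begin{proof}
For any $(\eta+1)m\times(\epsilon+1)n$ pencil $M$, apply Lemma~\ref{lem:div}(b) with type $(\epsilon,n,\eta m)$ and then its transpose with type $(\eta,m,0)$:
\begin{equation}\label{eq:twice}
\cN(M):=\begin{bmatrix}M&\wt L^T\\ L&0\end{bmatrix}
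\;\sim\;I_{\epsilon n}\oplus\begin{bmatrix}M\Lambda&\wt L^T\end{bmatrix}
\;\sim\;I_{\epsilon n+\eta m}\oplus\wt\Lambda^TM\Lambda .
\end{equation}
Now let $M$ be the leading block of (\ref{eq:form}). Then
\begin{equation}\label{eq:fact}
\cL=(I\oplus C_1)\,\cN(M)\,(I\oplus C_2),\qquad \wt\Lambda^TM\Lambda=\alpha P,
\end{equation}
so (\ref{eq:cond}) gives $\cL\sim I\oplus P$.

The reversal is covered by (\ref{eq:twice}) as well. Let $J_\kappa$ be $I_\kappa$ with its columns in reverse order. Then $\rev_1L_\kappa=-J_\kappa L_\kappa J_{\kappa+1}$ and $\rev_\kappa\Lambda_\kappa=J_{\kappa+1}\Lambda_\kappa$. Put $J=J_{\epsilon+1}\otimes I_n$ and $\wt J=J_{\eta+1}\otimes I_m$. Reordering the blocks and changing signs, we obtain
\[
\rev_1\cL\;\sim\;\rev_1\cN(M)\;\sim\;\cN\big(\wt J(\rev_1M)J\big)\;\sim\;I\oplus(\rev_\eta\wt\Lambda)^T(\rev_1M)(\rev_\epsilon\Lambda).
\]
The last block is $\alpha\rev_kP$.
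\end{proof}

\begin{theorem}[Linearizations are Generic in $\G_{\eta+1}(P)$]\label{thm:gen}
Let $\F=\mathbb{R}$ or $\mathbb{C}$, and let $P$ be any $m\times n$ matrix polynomial of degree $k=\epsilon+\eta+1$. Outside a closed, nowhere dense set of measure zero, every pencil in $\G_{\eta+1}(P)$ is a strong linearization of $P$.
\end{theorem}

\begin{proof}
The left side of (\ref{eq:cond}) is a nonzero polynomial in the linear coordinates of Theorem~\ref{thm:char}. Remove its zero set.
\end{proof}

\begin{theorem}[Strong Linearization Theorem for $\G_{\eta+1}(P)$]\label{thm:strong}
Let $P$ be a regular $n\times n$ matrix polynomial and $\cL\in\G_{\eta+1}(P)$. The following are equivalent:
\begin{enumerate}
\item $\cL$ is a strong linearization of $P$.
\item $\cL$ is a linearization of $P$.
\item $\cL$ is regular.
\item Condition (\ref{eq:cond}) holds.
\end{enumerate}
\end{theorem}

\begin{proof}
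The implications $1\Rightarrow2\Rightarrow3$ are clear, and $4\Rightarrow1$ is Theorem~\ref{thm:lin}. Relations (\ref{eq:twice}) and (\ref{eq:fact}) hold without (\ref{eq:cond}). They show that $\det\cL$ is a nonzero constant times $\alpha^n\det C_1\det C_2\det P$, which gives $3\Rightarrow4$.
\end{proof}

\section{Double Block Kronecker Ansatz Spaces}\label{sec:double}

In this section $m=n$, so all $k$ ansatz spaces consist of $k\times k$ block pencils. For $\eta\le\epsilon$, the double ansatz space of \cite{FS} is
\[
\mathbb{DG}_{\eta+1}(P)=\G_{\eta+1}(P)\cap\G_{\epsilon+1}(P).
\]
Its subspace $\mathbb{BG}_{\eta+1}(P)$ consists of the pencils that equal their block transpose $\cL^{\mathcal B}$, which is obtained by moving each $n\times n$ block $(i,j)$ to position $(j,i)$. In \cite{FS} these spaces are determined by analyzing a $3\times3$ partition of the pencil. Lemma~\ref{lem:two} gives a direct route, once $\Sigma$ is replaced by a particular solution that does not depend on $\eta$.

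Such a solution is the first standard basis pencil $D$ of the space $\mathbb{DL}(P)$ from \cite{MMMM,HMMT}; compare \cite[Lem.~4]{FS}. With $P_i=0$ for $i<0$, its blocks are
\[
D_{00}=\lambda P_k+P_{k-1},\qquad D_{0j}=D_{j0}=P_{k-1-j},\qquad D_{ij}=P_{k-1-i-j}-\lambda P_{k-i-j}
\]
for $1\le i,j\le k-1$. Put $u=\Lambda_{k-1}\otimes I_n$, and let $e_1\in\F^k$ be the first unit vector. The sums telescope to give
\[
Du=e_1\otimes P,\qquad u^TD=e_1^T\otimes P,\qquad u^TDu=\lambda^{k-1}P .
\]
Fix $\eta$. The trailing block of $D$ in the partition of (\ref{eq:form}) vanishes, since $D_{ij}=0$ for $i+j>k$. The first $\epsilon+1$ blocks of $u$ form $\lambda^\eta\Lambda$, and the first $\eta+1$ blocks form $\lambda^\epsilon\wt\Lambda$. The three identities therefore give, in turn, the lower left, upper right and upper left blocks of (\ref{eq:ansatz}) for $\cL=D$ and $\alpha=1$.

Let $K_j$ denote the first $j$ block rows of $L_{k-1}\otimes I_n$.

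\begin{theorem}[Intersections of Ansatz Spaces]\label{thm:cap}
Let $P$ be an $n\times n$ matrix polynomial of degree $k$, and let $0\le a\le b\le k-1$. Then
\[
\G_{a+1}(P)\cap\G_{b+1}(P)=\bigcap_{\eta=a}^b\G_{\eta+1}(P),
\]
and this space consists of the pencils
\begin{equation}\label{eq:cap}
\alpha D+ZK_{k-1-b}+K_a^TW,\qquad \alpha\in\F,\quad Z\in\F^{kn\times(k-1-b)n},\quad W\in\F^{an\times kn}.
\end{equation}
The parameters are unique, so the dimension is $k(k-1-b+a)n^2+1$.
\end{theorem}

\begin{proof}
Consider all pencils $\cL=\alpha D+ZK_{k-1}+K_{k-1}^TW$ with constant $\alpha$, $Z$, $W$. These parameters are unique: $u^T\cL u=\alpha\lambda^{k-1}P$ determines $\alpha$, and Lemma~\ref{lem:two} with both types equal to $(k-1,n,0)$ determines $Z$ and $W$.

In the proof of Theorem~\ref{thm:char} we now have $K=K_{k-1-\eta}$ and $\wt K=K_\eta$, and we may use $D$ in place of $\Sigma\oplus0$. Thus, in these coordinates, $\G_{\eta+1}(P)$ is the subspace on which $Z$ vanishes outside its first $k-1-\eta$ block columns and $W$ vanishes outside its first $\eta$ block rows. For $a\le\eta\le b$, the condition on $Z$ is strongest at $\eta=b$ and the condition on $W$ is strongest at $\eta=a$.
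\end{proof}

The equality of the two intersections contains the superpartition property \cite[Thm.~8]{FS}. We also recover the dimension formulas of \cite[Thms.~6 and 9]{FS}, with a different parametrization, and the corresponding genericity statements.

\begin{corollary}[The Spaces $\mathbb{DG}_{\eta+1}(P)$ and $\mathbb{BG}_{\eta+1}(P)$]
Let $P$ be an $n\times n$ matrix polynomial of degree $k=\epsilon+\eta+1$ with $\eta\le\epsilon$. Then, with $\alpha\in\F$, $Z\in\F^{kn\times\eta n}$ and $W\in\F^{\eta n\times kn}$,
\begin{align*}
\mathbb{DG}_{\eta+1}(P)&=\{\alpha D+ZK_\eta+K_\eta^TW\},&\dim\mathbb{DG}_{\eta+1}(P)&=2k\eta n^2+1,\\
\mathbb{BG}_{\eta+1}(P)&=\{\alpha D+ZK_\eta+K_\eta^TZ^{\mathcal B}\},&\dim\mathbb{BG}_{\eta+1}(P)&=k\eta n^2+1 .
\end{align*}
If $\F=\mathbb{R}$ or $\mathbb{C}$ and $P_0$ is nonsingular, then almost every pencil in either space is a strong linearization of $P$.
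\end{corollary}

\begin{proof}
The first line is (\ref{eq:cap}) with $a=\eta$ and $b=\epsilon$. The blocks of $K_\eta$ are scalar multiples of $I_n$ and $D^{\mathcal B}=D$, so block transposition maps $(\alpha,Z,W)$ to $(\alpha,W^{\mathcal B},Z^{\mathcal B})$. Uniqueness of the parameters gives the second line.

Finally, write $D$ in the form (\ref{eq:form}) and set $\lambda=0$. This shows that its matrices $C_1$ and $C_2$ are block antitriangular with $-P_0$ on the antidiagonal. If $P_0$ is nonsingular, the polynomial in (\ref{eq:cond}) is thus nonzero at $D$. Since $D$ lies in both spaces, the polynomial vanishes identically on neither, and Theorem~\ref{thm:lin} applies outside its zero set.
\end{proof}

\section{Conclusions}\label{sec:concl}

The characterization of the block Kronecker ansatz spaces and their linearization property both follow from the division (\ref{eq:div}), applied from the right and from the left. The two quotients are the parameters of the pencil, and the final remainder is $\alpha P$. For square polynomials, uniqueness of the quotients reduces the intersection of ansatz spaces to a comparison of zero patterns. As in \cite{FS}, condition (\ref{eq:cond}) is necessary and sufficient for regular $P$, and it is asserted only to be sufficient for singular $P$.

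\end{document}
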